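# A Critical Target Speed for the Complexity of Minimum-Time Interception

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many positions of a Lipschitz continuous target must be sampled, in the worst case, to compute its minimum-time interception on a finite horizon with tolerance $\varepsilon$ in a positive capture radius. The plant is any autonomous control system with continuous dynamics, bounded speed and compact reachable sets. Distances are measured by a smooth norm in dimension at least two. We prove that every such plant has a critical speed $v_c\ge0$. If the speed bound $v>0$ of the target does not exceed $v_c$, the optimal number of samples is asymptotic to $\ln(1/\varepsilon)/\ln(1+v_c/v)$. If $v>v_c$, it is of order $1/\varepsilon$, even for randomized algorithms. No intermediate order occurs. Buzikov's fixed-point iterations have the optimal order if and only if $v\ne v_c$. For the Dubins car, $v_c=0$. When the capture radius is less than the turning radius and the horizon exceeds a half-turn, we find the leading constants in the limit of slow targets. In that limit, the best universal lower estimator needs three times the optimal number of samples.

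## 1 Introduction

An onboard routine that computes an interception has to finish within a prescribed budget. Its designer therefore needs to know the cost on the least favorable target, and whether another routine could be substantially cheaper.

Buzikov [1] proposed two fixed-point iterations for the minimal interception time. Both use the distance to the reachable set of the plant, and both converge for every Lipschitz target. One of them, based on the best universal lower estimator, takes the longest step justified by the current target position. This optimality concerns a single step. It does not cover algorithms that keep earlier samples or look ahead along the trajectory. An example in [1] shows that convergence can be arbitrarily slow, but its plant does not move. For which plants does slow convergence occur, and can a different algorithm avoid it? Related convergent methods for linear plants are studied in [2].

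The corresponding scalar problems are classical. Optimal root search was studied in [3, 4]. Finding a small residual of a Lipschitz function takes order $1/\varepsilon$ evaluations [5], whereas the fixed point of a $q$-contraction takes about $\ln(1/\varepsilon)/\ln(1+1/q)$ evaluations [6]. The closest geometric work is that of Baran and Demaine [7], who count the samples needed to find the point of a Lipschitz curve nearest to a fixed point. Instance-dependent bounds for certified Lipschitz optimization are given in [8, 9]. These results do not decide which scalar problem arises from a given plant. Its reachable set may be nonconvex, may have corners and holes, and may shield parts of its own boundary from every target not yet intercepted.

In this study, we show that one number decides the question, provided that the horizon is finite, the capture radius is positive, the norm is smooth and the dimension is at least two. This number is the reciprocal of the Lipschitz constant of the interception time for *stationary* targets. Theorem 3.1 gives the complexity over all algorithms, and Theorem 3.2 compares the iterations of [1] with it. Theorem 4.1 gives the constants for a Dubins car and slow targets. We borrow the envelope method from [6] and the hidden-spike argument from [5, 7]. The new step is to find, for an arbitrary plant, a piece of the reachable front on which a target can reproduce the hardest scalar problem.

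Section 2 states the problem. Section 3 develops the general theory. Section 4 treats simple motions and the Dubins car, and Section 5 lists what remains open.

## 2 Problem Formulation

We use the setting of [1]. The plant has state $x=(y,z)$ in a finite-dimensional space $\mathcal Y\oplus\mathcal Z$ and obeys
$$\dot y=f(x,u),\qquad \dot z=g(x,u),\qquad x(0)=x_0,\quad y(0)=0.$$
Controls are measurable with values in a compact set $\mathcal U$, and $\|f\|\le1$. Let $\mathcal R(t)$ be the projection on $\mathcal Y$ of the set of states reachable at time $t$. The distance $\rho(t,y)$ from $y$ to $\mathcal R(t)$ is $1$-Lipschitz in each argument [1, Lemmas 3.1, 3.2].

Fix a capture radius $\ell>0$, a finite horizon $H>0$ and a speed bound $v>0$. The following assumption holds throughout.

**Assumption 2.1.** *The functions $f,g$ are continuous, trajectories exist for all times, and the set of pairs $(t,x)$ with $t\le H$ and $x$ reachable at time $t$ is compact. Moreover, $\dim\mathcal Y\ge2$ and the norm of $\mathcal Y$ is continuously differentiable away from zero.*

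The conditions on the plant follow from the standing hypotheses of [1]. The conditions on $\mathcal Y$ are additional, and Remark 3.1 shows that neither can be dropped.

A *target* is a $v$-Lipschitz function $y_T:[0,\infty)\to\mathcal Y$. Its *gap* is the $(1+v)$-Lipschitz function
$$d(t)=\rho(t,y_T(t))-\ell .$$
The minimal interception time is $T^*=\min\{t\ge0:d(t)\le0\}$, where $\min\varnothing=+\infty$. Put $T_H=\min(T^*,H)$.

**Definition 2.1.** An *$\varepsilon$-solution* is a time $t\in[0,T_H]$ such that $d(t)\le\varepsilon$ or $t=H$.

This is the stopping rule of [1] with relative error $\varepsilon/\ell$, truncated at the horizon. An algorithm knows the plant and $\ell,H,v,\varepsilon$. It learns about the target by sampling $y_T$ at adaptively chosen times, in any order. We count samples only. Let $N(\varepsilon)$ be the least worst-case number of samples of a deterministic algorithm that returns an $\varepsilon$-solution for every target.

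For $\rho(t,y)>\ell$, the simple and the best universal lower estimators are
$$\tau(t,y)=t+\frac{\rho(t,y)-\ell}{1+v},\qquad T(t,y)=\min\{s\ge t:\rho(s,y)\le\ell+v(s-t)\}.$$
By [1, Section 3.1], $\tau\le T$. Also, $T(t,y)$ is the earliest time $s\ge t$ at which some target with $y_T(t)=y$ has $d(s)\le0$.

For $\theta\in\{\tau,T\}$, the iteration $t_0=0$, $t_{n+1}=\theta(t_n,y_T(t_n))$ never passes $T^*$. It returns $H$ when $t_n\ge H$, and otherwise returns $t_n$ when $d(t_n)\le\varepsilon$. Denote its worst-case number of samples by $N_\theta(\varepsilon)$. Every step is longer than $\varepsilon/(1+v)$, so
$$N(\varepsilon)\le N_\theta(\varepsilon)\le\lceil(1+v)H/\varepsilon\rceil. \tag{1}$$
Unless stated otherwise, asymptotics refer to $\varepsilon\to0$ with all other data fixed.

## 3 Complexity by Reachable Sets

**Definition 3.1.** Let $V(y)$ be the value of $T_H$ for the target that rests at $y$. The *critical speed* is
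$$v_c=\inf\left\{\frac{\|y-y'\|}{|V(y)-V(y')|}:V(y)\ne V(y')\right\}.$$

It depends only on the plant, the norm, $\ell$ and $H$. Since $V=0$ for $\|y\|\le\ell$ and $V=H$ for $\|y\|\ge\ell+H$, we have $0\le v_c\le1$.

Let $n(y)$ be the derivative of the norm at $y\ne0$. It is the only functional $p$ of norm one with $p\cdot y=\|y\|$. Suppose that $t\le H$ and $\rho(t,y)>0$. To each state $x=(\eta,z)$ reachable at time $t$ with $\|y-\eta\|=\rho(t,y)$, we assign
$$p=n(y-\eta),\qquad w=\max_{u\in\mathcal U}p\cdot f(x,u).$$
Let $P(t,y)$ be the set of these pairs. We call $w\in[-1,1]$ a *front speed*. The next lemma is a version of the familiar semiconcavity of value functions [10].

**Lemma 3.1.** *On the set $\{0\le t\le H,\ \rho>0\}$, the following hold.*

1. *For every $(p,w)\in P(t,y)$,*
$$\rho(t+h,y+\xi)\le\rho(t,y)+p\cdot\xi-wh+o(|h|+\|\xi\|).\tag{2}$$
2. *The mapping $P$ is compact-valued and upper semicontinuous.*
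3. *Along a Lipschitz curve $(t(s),y(s))$, for almost every $s$, the derivative of $\rho$ equals $p\cdot y'-wt'$ for all $(p,w)\in P(t(s),y(s))$.*
4. *If $P(\bar t,\bar y)=\{(p,w)\}$ and $\delta>0$, then any two points sufficiently near $(\bar t,\bar y)$ satisfy*
$$|\rho(t',y')-\rho(t,y)-p\cdot(y'-y)+w(t'-t)|\le\delta(|t'-t|+\|y'-y\|).\tag{3}$$

*Proof.* Take a trajectory that produces $(p,w)$, and prolong it beyond $t$ by a constant control attaining the maximum in the definition of $w$. Let $\eta(\cdot)$ be its projection on $\mathcal Y$. Just after $t$ we have $p\cdot\dot\eta=w+o(1)$, and just before $t$ we have $p\cdot\dot\eta\le w+o(1)$. Hence, for both signs of $h$,
$$p\cdot(\eta(t+h)-\eta(t))\ge wh-o(|h|).$$
Expanding the right side of $\rho(t+h,y+\xi)\le\|y+\xi-\eta(t+h)\|$ gives (2).

By Assumption 2.1, nearest states at a convergent sequence of points accumulate only at nearest states of the limit point. This gives the second claim.

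The third claim follows from (2), applied with increments of both signs, wherever the curve and the restriction of $\rho$ to it are differentiable. Integrating it along a segment and using the second claim gives (3). ∎

### 3.1 Exposed Front Elements

A slow part of the front is useful for a lower bound only if a target can be near it without having been intercepted earlier.

**Definition 3.2.** An *exposed element of speed $w$* is a triple $(\bar t,\bar y,e)$ with $0\le\bar t<H$ and $\|e\|=1$ such that:

1. $\rho(\bar t,\bar y)=\ell$ and $P(\bar t,\bar y)=\{(n(e),w)\}$;
2. for some $r_0>0$, we have $\rho(s,\bar y+re)\ge\ell+r$ for all $s\in[0,\bar t]$ and $r\in[0,r_0]$.

For example, every unit vector $e$ gives the exposed element $(0,\ell e,e)$ of speed
$$\mu(e)=\max_{u\in\mathcal U}n(e)\cdot f(x_0,u).$$

Lipschitz continuity of a minimum time function is classically related to a positive lower bound on the Hamiltonian (Petrov's condition, see [10]). We need an exact version that involves exposed elements only.

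**Lemma 3.2.** *For every $c>v_c$, there is an exposed element of speed $w\in[0,c)$. If $v_c>0$, every exposed element has speed at least $v_c$.*

*Proof.* Choose $y,y'$ with $\|y-y'\|<c(b-a)$, where $a=V(y')<b=V(y)$. The function
$$m(t)=\min_{0\le s\le t}\rho(s,y)$$
is Lipschitz and non-increasing, and $m>\ell$ on $[0,b)$. Since $a<H$, we have $\rho(a,y')\le\ell$. Thus $m(a)-m(b)<c(b-a)$, and there is $t'\in(a,b)$ at which $m$ has a derivative in $(-c,0]$. Put $R=m(t')>\ell$, and choose $\bar t\le t'$ with $\rho(\bar t,y)=R$.

Suppose first that $\bar t=0$. Then $\rho(h,y)\ge\rho(0,y)$ for small $h>0$, so (2) gives $\mu(y/\|y\|)\le0$. The function $\mu$ is continuous, $\mu(e)+\mu(-e)\ge0$, and the unit sphere is connected. Hence $\mu(e)=0$ for some $e$, and $(0,\ell e,e)$ is the required element.

Now let $\bar t>0$. If $\bar t<t'$, then $\bar t$ is an interior local minimum of $\rho(\cdot,y)$, and (2) shows that every front speed at $(\bar t,y)$ is zero. If $\bar t=t'$, then (2) and $m\le\rho(\cdot,y)$ show that every such speed equals $-\dot m(t')$. In both cases, the front speeds at $(\bar t,y)$ have a common value $w\in[0,c)$.

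Take a point $\eta\in\mathcal R(\bar t)$ nearest to $y$, and set
$$e=(y-\eta)/R,\qquad \bar y=\eta+\ell e,\qquad r_0=R-\ell .$$
For $s\le\bar t$ and $0\le r\le r_0$,
$$\rho(s,\bar y+re)\ge\rho(s,y)-(r_0-r)\ge\ell+r.$$
In particular, $\rho(\bar t,\bar y)=\ell$.

Let $\tilde\eta\in\mathcal R(\bar t)$ be any point nearest to $\bar y$. Then $R\le\|y-\tilde\eta\|\le r_0+\ell=R$, so $\tilde\eta$ is also nearest to $y$. The functional $\tilde p=n(y-\tilde\eta)$ satisfies
$$\tilde p\cdot(r_0e)+\tilde p\cdot(\bar y-\tilde\eta)=r_0+\ell .$$
It therefore attains the norms of both vectors, and smoothness gives $\tilde p=n(e)=n(\bar y-\tilde\eta)$. Every pair in $P(\bar t,\bar y)$ thus belongs to $P(\bar t,y)$ and equals $(n(e),w)$. This proves the first claim.

For the second claim, take any exposed element. We have $V(\bar y)\le\bar t<V(\bar y+re)$ for small $r>0$. Hence $V(\bar y+re)=\bar t+h<H$ with $0<h\le r/v_c$. By (3),
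$$\ell\ge\rho(\bar t+h,\bar y+re)=\ell+r-wh+o(r).$$
Letting $r\to0$ gives $w\ge v_c$. ∎

**Corollary 3.1.** *We have $v_c\le\max(0,\min_e\mu(e))$. In particular, $v_c=0$ if the origin is not an interior point of the convex hull of $f(x_0,\mathcal U)$.*

*Proof.* Apply Lemma 3.2 to the elements $(0,\ell e,e)$. Every functional of norm one equals $n(e)$ for some $e$, so separation gives the second claim. ∎

Near an exposed element, a target can realize a prescribed gap.

**Lemma 3.3.** *Fix an exposed element of speed $w$ and a number $v_1\in(0,v)$. There is $\Delta>0$, with $\bar t+\Delta<H$, that has the following property. Let $G$ be a Lipschitz function on $I=[\bar t,\bar t+\Delta]$ such that*
$$0<G(\bar t)\le\Delta,\qquad |\dot G+w|\le v_1\ \text{ a.e.}\tag{4}$$
*Then there is a target whose gap equals $G$ on $I$ and is at least $G(\bar t)$ on $[0,\bar t]$. This target rests before and after $I$. Its position at $t\in I$ depends only on $t$ and $G(t)$.*

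*Proof.* Put $F(t,r)=\rho(t,\bar y+re)-\ell$. Choose $\delta\in(0,1/2]$ with $(v_1+\delta)/(1-\delta)\le v$. By (3), there is $\beta>0$ such that, on $[\bar t,\bar t+\beta]\times[-\beta,\beta]$,
$$|F(t',r')-F(t,r)-(r'-r)+w(t'-t)|\le\delta(|t'-t|+|r'-r|).$$
Take $\Delta<\min\{r_0,\ H-\bar t,\ \beta/(8+2v)\}$. For $t\in I$, the function $F(t,\cdot)$ is strictly increasing, and
$$\pm F(t,\pm\beta)\ge\beta/2-2\Delta>(2+v)\Delta\ge|G(t)|.$$
Thus $F(t,r(t))=G(t)$ has a unique solution $r(t)\in[-\beta,\beta]$. By (4),
$$(1-\delta)|r(t')-r(t)|\le(v_1+\delta)|t'-t|.$$
Hence $\bar y+r(t)e$, extended by constants, is a target. Finally, $F(\bar t,r)=r$ on $[0,r_0]$, so $r(\bar t)=G(\bar t)$. Definition 3.2 gives the bound on $[0,\bar t]$. ∎

### 3.2 Optimal Algorithms

The next lemma is the usual hidden-spike argument.

**Lemma 3.4.** *Let a target $y^0$ have gap greater than $\varepsilon$ on $[0,b]$, where $b\le H$. Let $I_1,\dots,I_M\subset[0,b]$ be disjoint open intervals. Suppose that, for each $j$, some target $y^j$ agrees with $y^0$ outside $I_j$ and has non-positive gap at a point of $I_j$. Then $N(\varepsilon)\ge M$. A randomized algorithm that is correct with probability at least $2/3$ on every target takes at least $M/3$ samples of $y^0$ in expectation.*

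*Proof.* Every $\varepsilon$-solution for $y^0$ is at least $b$, and every $\varepsilon$-solution for $y^j$ is less than $b$. An algorithm that is correct on both must therefore sample $y^0$ in $I_j$. A randomized algorithm, run with the same random choices on both targets, is correct on both with probability at least $1/3$. Sum over $j$. ∎

At or below the critical speed, interception reduces to a non-expansive fixed-point problem.

**Lemma 3.5.** *Let $v\le v_c$. Then $\psi(t)=V(y_T(t))$ is $(v/v_c)$-Lipschitz, $\psi(T_H)=T_H$, and $\psi(t)>t$ exactly when $t<T_H$.*

*Proof.* The Lipschitz bound follows from Definition 3.1. Since $\psi(0)\ge0$ and $\psi(T_H)\le T_H$, there is a fixed point in $[0,T_H]$. A fixed point $s<H$ has $d(s)\le0$, so none lies below $T_H$. The last claim follows because $\psi(t)-t$ is non-increasing. ∎

**Theorem 3.1.** *Let Assumption 2.1 hold.*

1. *If $0<v\le v_c$, then*
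$$N(\varepsilon)\sim\frac{\ln(1/\varepsilon)}{\ln(1+v_c/v)}.$$
2. *If $v>v_c$, then $N(\varepsilon)=\Theta(1/\varepsilon)$. The lower bound also holds for the worst-case expected number of samples of randomized algorithms that are correct with probability at least $2/3$.*

*Proof.* *The case $v>v_c$.* Choose an exposed element and a number $v_1$ with $0\le w<v_1<v$. For small $\varepsilon$, the constant $G=2\varepsilon$ satisfies (4). So does its modification by a V-shaped dip to zero with slopes $\pm(v_1-w)$. The interval $I$ contains $\lfloor(v_1-w)\Delta/(4\varepsilon)\rfloor$ disjoint dips. Lemmas 3.3 and 3.4 give the lower bounds, and (1) gives the upper bound.

*Upper bound for $v\le v_c$.* Put $q=v/v_c$. We apply the envelope method [6] to $\psi$. Keep an interval of length $L$ containing $T_H$, and sample at its midpoint $t$. The sign of $\psi(t)-t$ selects a half containing $T_H$. If $q<1$, we also have
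$$\frac{|\psi(t)-t|}{1+q}\le|T_H-t|\le\frac{|\psi(t)-t|}{1-q}.$$
Let the far end of the remaining interval be at distance $\lambda\le L/2$ from $t$. Its near end is then at distance at least $\lambda(1-q)/(1+q)$. The new length is thus at most $Lq/(1+q)$. This bound also holds for $q=1$.

Stop when $L\le\varepsilon/(1+v)$, and sample at the left end. If the gap there is at most $\varepsilon$, return that time. Otherwise, the gap is positive on the whole interval, so $T_H=H$ and we return $H$. This takes $\ln(1/\varepsilon)/\ln(1+1/q)+O(1)$ samples.

*Lower bound for $v\le v_c$.* Take an exposed element of speed $w\ge v_c$ and a number $v_1\in(0,v)$. Now put $q=v_1/w<1$. Consider $q$-Lipschitz functions $\chi$ on $I$ with $\chi(\bar t)=\bar t+(1-q)\Delta$. For each of them, $G(t)=w(\chi(t)-t)$ satisfies (4). Any sample of the corresponding target is determined by one value of $\chi$.

An adversary maintains its answers $(s_i,\chi_i)$, including the initial value, and an interval $[l,r]$ such that
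$$|\chi_i-s|\le q|s_i-s|\qquad\text{for all } i \text{ and all } s\in[l,r].\tag{5}$$
Every $s\in[l,r]$ is then the fixed point of a $q$-Lipschitz extension of the answers. Initially, we can take $l=\bar t+\Delta(1-q)/(1+q)$ and $r=\bar t+\Delta$.

To a query $t\le(l+r)/2$, the adversary answers
$$\chi(t)=\max\Big\{r-q(r-t),\ \max_i(\chi_i-q|t-s_i|)\Big\}.$$
This is the least $q$-Lipschitz extension with fixed point $r$, so it is consistent with the earlier answers.

Let $0\le r-s\le(r-l)q/(1+q)$. Then $s\ge t$ and $\chi(t)\ge r-q(r-t)\ge s-q(s-t)$. Each term of the maximum is at most $s+q(s-t)$. For the first term, this follows from $(1+q)(r-s)\le2q(r-t)$. For the others, it follows from (5). Hence (5) persists on an interval of length $(r-l)q/(1+q)$. Queries to the right of the midpoint are handled symmetrically.

If $\chi$ has fixed point $s\in I$, then $T^*=s$ and $G(t)\ge(w-v_1)(s-t)$ on $[\bar t,s]$. For small $\varepsilon$, all $\varepsilon$-solutions lie in $[s-\varepsilon/(w-v_1),\,s]$. The algorithm cannot stop until $r-l\le\varepsilon/(w-v_1)$, so
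$$N(\varepsilon)\ge\frac{\ln(1/\varepsilon)}{\ln(1+w/v_1)}-O(1).$$
We may take $v_1$ arbitrarily close to $v$ and, by Lemma 3.2, $w$ arbitrarily close to $v_c$. ∎

### 3.3 Iterative Algorithms

**Theorem 3.2.** *Let Assumption 2.1 hold, let $v>0$, and let $\theta\in\{\tau,T\}$. Then $N_\theta(\varepsilon)=O(N(\varepsilon))$ if and only if $v\ne v_c$. For $v<v_c$,*
$$N_T(\varepsilon)\sim\frac{\ln(1/\varepsilon)}{\ln\frac{v+v_c}{2v}},\qquad N_\tau(\varepsilon)\sim\frac{\ln(1/\varepsilon)}{\ln\frac{1+v}{1+2v-v_c}}.$$
*For $v=v_c$, we have $N_\theta(\varepsilon)/N(\varepsilon)\to\infty$.*

*Proof.* For $v>v_c$, use (1) and Theorem 3.1.

Let $v<v_c$. Any point $y$ is within distance $(\rho(t',y)-\ell)_+$ of a point at which $V\le t'$. Therefore $V(y)\le t'+(\rho(t',y)-\ell)_+/v_c$. For $t<T_H$, Lemma 3.5 gives $V(y_T(t))\ge T_H-(v/v_c)(T_H-t)$. Combining these inequalities,
$$v_c(T_H-t')-v(T_H-t)\le(\rho(t',y_T(t))-\ell)_+ .\tag{6}$$

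With $t'=t$, we obtain $d(t)\ge(v_c-v)(T_H-t)$. A step of $\tau$ thus multiplies $T_H-t$ by at most $(1+2v-v_c)/(1+v)$. With $t'=T(t,y_T(t))<H$, the right side of (6) is at most $v(t'-t)$. A step of $T$ thus multiplies $T_H-t$ by at most $2v/(v+v_c)$. Once $T_H-t\le\varepsilon/(1+v)$, one more sample ends either iteration. This proves the upper bounds.

For the lower bounds, let $v\le v_c$. Along a fixed target, $\theta(t,y_T(t))$ is non-decreasing on $[0,T^*)$. For $\tau$, this follows from the Lipschitz bound on $d$. For $T$, it follows from
$$\rho(s,y_T(t))\le\rho(s,y_T(t'))+v(t'-t),\qquad t\le t'.$$

Take an exposed element of speed $w\ge v_c$ and a number $v_1\in(0,v)$. Apply Lemma 3.3 to $G(t)=(w-v_1)(s-t)$, where $s=\bar t+\Delta$. On $[\bar t,s)$, a step of $\tau$ multiplies $s-t$ by
$$q_\tau=1-\frac{w-v_1}{1+v}.$$
Lemma 3.3 also supplies a target that agrees with this one until $t$ and whose gap then falls at rate $w+v_1$. Hence $T(t,y_T(t))\le t+G(t)/(w+v_1)$, and a step of $T$ multiplies $s-t$ by at least
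$$q_T=\frac{2v_1}{w+v_1}.$$
Monotonicity controls the step that enters $I$, so $s-t_n\ge q_\theta^n\Delta$ for all $n$. Therefore $d(t_n)\ge(w-v_1)q_\theta^n\Delta$ and
$$N_\theta(\varepsilon)\ge\frac{\ln(1/\varepsilon)}{\ln(1/q_\theta)}-O(1).$$
Let $w\to v_c$ and $v_1\to v$. For $v<v_c$, this matches the upper bounds. For $v=v_c$, we have $q_\theta\to1$, so $N_\theta(\varepsilon)/\ln(1/\varepsilon)\to\infty$. ∎

**Remark 3.1.** Consider $\dot y=1$ on the line, or $\dot y=(1,1)$ in the plane with the maximum norm. Let $v<1$. In both cases $V$ is discontinuous, so $v_c=0$. However, every gap has at most two monotone pieces, with $|\dot d|\ge1-v$ on each. Within a piece, each step of $\tau$ changes $d$ by at least a fixed factor, and $N_\tau=O(\ln(1/\varepsilon))$. Theorem 3.1 therefore needs both conditions on $\mathcal Y$.

## 4 Examples

In this section, $\mathcal Y$ is the Euclidean plane. Both examples use the following elementary bound.

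**Lemma 4.1.** *Let $t'<T_H$ and $t'+h\le H$. Suppose it is known that $-A\le\dot d\le B$ a.e. on $[t',t'+h]$, where $A,B>0$. Then*
$$\frac{AB}{A+B}\,\frac h\varepsilon+O(1)$$
*samples suffice either to find an $\varepsilon$-solution or to verify that $d>0$ on this interval.*

*Proof.* Sample from left to right on a grid of spacing at most $\varepsilon/A+\varepsilon/B$. If the gap exceeds $\varepsilon$ at both ends of a cell, it has no zero in that cell. At the first node with gap at most $\varepsilon$, run the $\tau$-iteration through the preceding cell, if there is one. Within $O(1)$ steps, it either stops or shows that this node is an $\varepsilon$-solution. ∎

### 4.1 Simple Motions

For $\dot y=u$ with $\|u\|\le1$, we have $V(y)=\min(H,(\|y\|-\ell)_+)$, so $v_c=1$. Moreover, $T=\tau$ [1]. The leading terms are as follows.

| Speed | $N(\varepsilon)$ | $N_T(\varepsilon)=N_\tau(\varepsilon)$ |
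|---|---|---|
| $v<1$ | $\ln(1/\varepsilon)/\ln\frac{1+v}{v}$ | $\ln(1/\varepsilon)/\ln\frac{1+v}{2v}$ |
| $v=1$ | $\log_2(1/\varepsilon)$ | $2H/\varepsilon$ |
| $v>1$ | $(v^2-1)H/(2v\varepsilon)$ | $(1+v)H/\varepsilon$ |

The logarithmic entries follow from Theorems 3.1 and 3.2. The other upper bounds follow from (1) and from Lemma 4.1 with $A=v+1$ and $B=v-1$.

For the matching lower bounds, take $y_T(t)=(\ell+\varepsilon'+t)e$ with $\|e\|=1$ and $\varepsilon'>\varepsilon$. Its gap is constant, and each step of the iteration equals $\varepsilon'/(1+v)$. For $v>1$, apply Lemma 3.4 to radial dips of the gap with slopes $-(v+1)$ and $v-1$. Then let $\varepsilon'\downarrow\varepsilon$.

Thus, at the critical speed, the longest safe step can be exponentially more expensive than an optimal algorithm.

### 4.2 Dubins Car

The car obeys $\dot y=(\cos\varphi,\sin\varphi)$ and $\dot\varphi=u\in[-1,1]$, with $\varphi(0)=\pi/2$. By Corollary 3.1, $v_c=0$. Hence order $1/\varepsilon$ samples are necessary for every $v>0$. We now find the constants for slow targets.

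Assume that $0<\ell<1$ and $H>\pi$. Put
$$a=\frac{1-\ell}{\ell},\qquad b=\frac{3-\ell}{8-3\ell},\qquad K=\frac1a+\frac1b=\frac{2(2-\ell)^2}{(1-\ell)(3-\ell)}.$$
Let $\gamma(t)=(1-\cos t,\sin t)$ be the right turn. Define the compact sets
$$\Omega=\{(t,y):t\le H,\ \rho(t,y)=\ell,\ \rho(s,y)\ge\ell\text{ for all }s\le t\},$$
$$Z=\{(t,y):0\le t\le\pi,\ y=(\pm(1-(1-\ell)\cos t),\,(1-\ell)\sin t)\}.$$
By symmetry, it suffices to describe the right branch of $Z$. It ends at $z_*=(\pi,(2-\ell,0))$.

**Lemma 4.2.**

1. *Every point of $\Omega$ that has a zero front speed belongs to $Z$.*
2. *At $(t,y)\in Z$, we have $\rho(t,y)=\ell$, the front speed is zero, and $\rho(s,y)>\ell$ for $s<t$.*
3. *Near $Z$, the set $P$ consists of a single locally Lipschitz pair $(p,w)$. At points of $Z$ with $t<\pi$, the function $w$ is smooth and $\partial_tw=-a$.*
4. *Near $z_*$, there is a smooth function $\hat\alpha$ with $\hat\alpha(z_*)=0$ and $\partial_t\hat\alpha>0$. On $\{\hat\alpha\le0\}$ and $\{\hat\alpha\ge0\}$, the function $w$ agrees with smooth functions whose time derivatives at $z_*$ are $-a$ and $b$, respectively. If $(t,y)$ is near $z_*$ and $y$ lies on the chord $[0,\gamma(t)]$, then $\hat\alpha=0$, $\rho=\|y-\gamma(t)\|$ and $w=-\cos(t/2)$.*

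*Proof.* Apply the maximum principle to a trajectory that ends nearest to $y$ at time $t$ and produces $(p,w)$. The adjoint variable $\lambda$ of the heading satisfies
$$\dot\lambda=-p\cdot(-\sin\varphi,\cos\varphi),\qquad \lambda(t)=0,\qquad p\cdot(\cos\varphi,\sin\varphi)+|\lambda|\equiv w,$$
and $u=\operatorname{sign}\lambda$ where $\lambda\ne0$. If $|w|<1$, all zeros of $\lambda$ are simple. The path then consists of alternating unit arcs. Every arc except the first has length $\pi+2\arcsin w$, and the first is no longer. If $w=0$ and $t>0$, then $p$ points to the center of the last arc.

*Claim 1.* Let $(t,y)\in\Omega$ and $w=0$. If $t\le\pi$, the path is a single arc or a point, and $(t,y)\in Z$.

If $t>\pi$, the path ends, up to reflection, with a left arc followed by a right half-circle. Choose complex coordinates in which their centers are $0$ and $2$. Then $y=3-\ell$. Shorten the left arc by a small $\alpha>0$, and put $\beta=\arg(3-\ell-2e^{-i\alpha})>0$. A right arc of length $\pi-\alpha-\beta$ now ends at $2e^{-i\alpha}+e^{i\beta}$. This point is reached before $t$, and its distance from $y$ is
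$$1-|3-\ell-2e^{-i\alpha}|<\ell.$$
This contradicts $(t,y)\in\Omega$.

*Claim 2.* No path of length at most $\pi$ ends in the open unit disk centered at $(1,0)$ [11, 12]; see also the description of $\mathcal R(t)$ in [1, Section 4.2]. For $(t,y)$ on the right branch of $Z$, the closed $\ell$-disk around $y$ lies in that open disk, except for the point $\gamma(t)$.

At time $\sigma\le t$, the heading of any path makes an angle of at least $t-\sigma$ with $\dot\gamma(t)$. Thus every $\eta\in\mathcal R(s)$ with $s\le t$ satisfies
$$\dot\gamma(t)\cdot\eta\le\int_0^s\cos(t-\sigma)\,d\sigma=\dot\gamma(t)\cdot\gamma(t)-\sin(t-s).$$
It follows that $\gamma(t)$ is not reached before time $t$. The equality case shows that only the right turn reaches it at time $t$. This proves claim 2.

*Claims 3 and 4.* By compactness and the uniqueness just proved, nearest trajectories for points near this branch are close to the right turn, and their front speeds are small. Each is therefore a left arc of small length $\alpha\ge0$ followed by a right arc. Near points of $Z$ with $t<\pi$, necessarily $\alpha=0$. The endpoint is
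$$\Gamma(\alpha,t)=\big(2\cos\alpha-\cos(t-2\alpha)-1,\ 2\sin\alpha+\sin(t-2\alpha)\big).$$
Put $D(\alpha,t,y)=\|y-\Gamma(\alpha,t)\|$. At the minimizing $\alpha$, we have $p=D_y$ and $w=-D_t$. For $(t,y)\in Z$,
$$D(0,s,y)^2=1+(1-\ell)^2-2(1-\ell)\cos(s-t),$$
so $D_{tt}=a$. For $y=(2-\ell,0)$ and $t=\pi+s$,
$$D^2=\ell^2+(16-6\ell)\alpha^2-(8-4\ell)\alpha s+(1-\ell)s^2+O(|\alpha|^3+|s|^3).$$
Thus $D_{\alpha\alpha}>0$ and $D_{\alpha t}<0$ at $\alpha=0$, $(t,y)=z_*$. The equation $D_\alpha=0$ defines a smooth function $\hat\alpha(t,y)$ with $\partial_t\hat\alpha>0$. The unique minimizer among small $\alpha\ge0$ is $\max(\hat\alpha,0)$, so $(p,w)$ is Lipschitz. On the side $\hat\alpha\ge0$, at $z_*$,
$$\partial_tw=\frac{D_{\alpha t}^2}{D_{\alpha\alpha}}-D_{tt}=\frac{(4-2\ell)^2}{\ell(16-6\ell)}-\frac{1-\ell}{\ell}=b.$$
Finally, $\Gamma_\alpha(0,t)$ is orthogonal to $\gamma(t)$. On the chord, we therefore have $\hat\alpha=0$ and $p=-\gamma(t)/\|\gamma(t)\|$. This gives $w=p\cdot\dot\gamma(t)=-\cos(t/2)$. ∎

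Along a slow target near $Z$, we have $\dot w=\partial_tw+O(v)$, and $\hat\alpha$ increases where it is defined. The front speed thus falls at a rate close to $a$ and may afterwards rise at a rate close to $b$. Consequently, for every $\delta>0$ there is $r_1>0$ with the following property. If $v\le r_1$ and the graph of a target over an interval $J$ lies in an $r_1$-ball centered on $Z$, then
$$\int_JF\big(w(t,y_T(t))\big)\,dt\le(K+\delta)\int_{\mathbb R}F(w)\,dw\tag{7}$$
for every non-negative Borel function $F$.

**Theorem 4.1.** *Consider the Dubins car with $0<\ell<1$ and $H>\pi$. Let $\operatorname{Lim}$ denote either the lower or the upper limit as $\varepsilon\to0$. Then, as $v\to0$,*
$$\operatorname{Lim}\,\varepsilon N(\varepsilon)\sim\tfrac23Kv^2,\qquad \operatorname{Lim}\,\varepsilon N_T(\varepsilon)\sim2Kv^2,\qquad \operatorname{Lim}\,\varepsilon N_\tau(\varepsilon)\sim2Kv .$$

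*Proof.* The three constants arise from the integrals
$$\int_{-v}^v\frac{v^2-w^2}{2v}\,dw=\frac23v^2,\qquad\int_{-v}^v(v+w)\,dw=2v^2,\qquad\int_{-v}^v(1+v)\,dw=2v(1+v).\tag{8}$$
Fix a small $\delta>0$.

*Upper bounds.* The projection of $Z$ to the plane is injective, and a target moves by at most $vH$ before the horizon. We can therefore choose a small open neighborhood $U$ of $Z$ such that, for all small $v$, the part of any target's graph between its first and last visits to $U$ lies in one $r_1$-ball centered on $Z$. Thus (7) applies to that part. We also take $U$ so small that $w$ is Lipschitz on it.

At a point of $\Omega\setminus Z$ with $t>0$, all front speeds are non-negative by (2) and nonzero by Lemma 4.2. At such a point with $t=0$, there is a single nonzero front speed. By upper semicontinuity, $\Omega$ is covered by $U$ and finitely many other open sets. On each of the latter, either all front speeds exceed some $c>0$ or all are below $-c$.

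For $s\le t<T_H$, we have $\rho(s,y_T(t))\ge\ell-vH$. By compactness, if $v$ and $\kappa>0$ are small, every point $(t,y_T(t))$ with $t<T_H$ and $d(t)\le\kappa$ is close to $\Omega$. A ball of fixed radius around it then lies in one set of the cover. Fix such $v<c/2$ and $\kappa$.

Divide $[0,H]$ into blocks of a small length $h$, independent of $\varepsilon$. Let $\zeta>0$, with $\zeta=O(h)$, bound the variation of $w$ along a target over a block spent in $U$. Consider a block starting at $s_k<T_H$. There are three cases.

- If $d(s_k)>\kappa$, then $d\ge\kappa/2$ on the block. Either iteration takes $O(1)$ samples there.
- Suppose that the block lies in a set of the cover other than $U$, or that it lies in $U$ and $w_k=w(s_k,y_T(s_k))$ satisfies $|w_k|>v+2\zeta$. By Lemma 3.1, $\dot d$ has one sign on the block and $|\dot d|\ge\min(c/2,\zeta)$. Each step within the block changes $d$ by at least a fixed factor. Either iteration takes $O(\ln(1/\varepsilon))$ samples.
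- Otherwise, the block lies in $U$ and $|w_k|\le v+2\zeta$. Every continuation of the target from $s_k$ satisfies $-A\le\dot d\le B$ on the block, where
$$A=v+w_k+3\zeta>0,\qquad B=v-w_k+3\zeta>0.$$
The $\tau$-iteration takes at most $(1+v)h/\varepsilon+1$ samples, and the $T$-iteration takes at most $Ah/\varepsilon+1$. Lemma 4.1 needs $ABh/((A+B)\varepsilon)+O(1)$ samples.

The sample at $s_k$ determines the case. To bound $N$, we use Lemma 4.1 in the third case and the $\tau$-iteration, truncated at the end of the block, in the first two.

Multiply the three total counts by $\varepsilon$ and let $\varepsilon\to0$. Only blocks of the third kind contribute, each by a term of the form $hF_\zeta(w_k)$. We set $F_\zeta=0$ for $|w|>v+2\zeta$ and bound the sum by (7), applied to $\sup_{|w'-w|\le\zeta}F_\zeta(w')$. All these bounds are uniform over targets. Letting $h\to0$, we find that the three upper limits are at most $K+\delta$ times the integrals (8).

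*Lower bounds.* Put
$$v_1=(1-\delta)v,\quad w_*=(1-2\delta)v,\quad\varepsilon_1=(1+\delta)\varepsilon,\quad\varepsilon_2=(1+2\delta)\varepsilon .$$
Let $s=2\arccos w_*$. Place the target at time $s$ on the chord $[0,\gamma(s)]$, at distance $\ell+\varepsilon_1$ from $\gamma(s)$. By Lemma 4.2, $\hat\alpha=0$ and $w=-w_*$ there.

Solve $\dot y_T=wp$ forward and backward from this point until $w=w_*$. Let $[t_-,t_+]$ be the resulting interval, and let the target rest outside it. The interval is within $O(v)$ of $\pi$. On it, $\|\dot y_T\|\le w_*$ and $\dot d=p\cdot wp-w=0$, so $d=\varepsilon_1$. The front speed crosses $[-w_*,w_*]$ twice, at rates close to $a$ and $b$. For small $v$ and every continuous $F\ge0$, this gives
$$\int_{t_-}^{t_+}F(w)\,dt\ge(K-\delta)\int_{-w_*}^{w_*}F(w)\,dw.\tag{9}$$

The gap is also at least $\varepsilon_1$ before $t_-$. Indeed, fix a small $\beta>0$ independent of $v$. On $[\pi-\beta,t_-]$, the front speed at the resting target decreases to $w_*>0$, so the gap decreases to $\varepsilon_1$. On $[0,\pi-\beta]$, the gap is bounded away from zero for small $v$ and $\varepsilon$, by claim 2 of Lemma 4.2.

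Fix $t\in[t_-,t_+]$ and the pair $(p,w)$ at $(t,y_T(t))$. Subtract $\phi(\cdot)p$ from the target, where $\phi$ is the tent function that starts at $t$, rises to $\varepsilon_2$ at rate $v_1+w$, and returns to zero at rate $v_1-w$. Its support has length
$$\frac{2v_1\varepsilon_2}{v_1^2-w^2}.$$
Suppose that this support lies in $[t_-,t_+]$. The new velocity on it is $\mp v_1p+O(\varepsilon)$, so the modified curve is a target for small $\varepsilon$. Its gap at the apex is $\varepsilon_1-\varepsilon_2+o(\varepsilon)<0$.

Placing such tents end to end and applying Lemma 3.4, we obtain
$$\varepsilon_2N(\varepsilon)\ge\int_{t_-}^{t_+}\frac{v_1^2-w^2}{2v_1}\,dt-o(1).$$
The same modification shows that a step of $T$ from $t$ is at most $\varepsilon_2/(v_1+w)$. A step of $\tau$ equals $\varepsilon_1/(1+v)$. By the monotonicity established in the proof of Theorem 3.2, both iterations enter $[t_-,t_+]$ within $O(\varepsilon)$ of $t_-$. Hence
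$$\varepsilon_2N_T(\varepsilon)\ge\int_{t_-}^{t_+}(v_1+w)\,dt-o(1),\qquad \varepsilon_1N_\tau(\varepsilon)\ge\int_{t_-}^{t_+}(1+v)\,dt-o(1).$$
Apply (9), and let $\varepsilon\to0$, then $v\to0$, then $\delta\to0$. The resulting constants match the upper bounds. ∎

For the radius $\ell=1/10$ used in the experiments of [1], $K\approx2.77$. The asymptotically hardest target waits just inside the turning circle, opposite the starting point. It then follows the front as the front slows down, recedes and advances again.

## 5 Conclusion and Further Work

Under Assumption 2.1, with a positive capture radius and a finite horizon, the worst-case number of samples is either logarithmic or linear in $1/\varepsilon$. The interception time of stationary targets decides between the two (Theorem 3.1). Plants whose initial velocities do not surround the origin are in the linear case for every positive target speed (Corollary 3.1).

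The iterations of [1] have the optimal order at every speed except the critical one (Theorem 3.2). For the Dubins car with $\ell<1$ and $H>\pi$, in the limit of slow targets, the best estimator improves on the simple one by a factor $1/v$. An unrestricted deterministic algorithm gains a further factor of three and no more (Theorem 4.1).

We have not determined the leading constant above the critical speed for a general plant, or for the Dubins car at a fixed speed. It also remains open whether intermediate orders can occur for non-smooth norms, or when the initial position of the target is prescribed.
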